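# Resonance and Last-Iterate Convergence of a Distributed Gradient-based Algorithm with Coupled Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed gradient-based algorithm of Qiu and Lin for convex problems with coupled equality constraints and local constraint sets. The algorithm uses neither local subproblems nor extrapolation, and it can oscillate forever. We determine exactly when this happens. Under an explicit step-size bound, the iterates converge from every initial state if and only if the agents have no common resonance. For any convex problem with $m$ coupling constraints, the resonant vectors of local step sizes lie on at most $m$ rays. Random step sizes therefore give convergence with probability one, and a single strictly convex agent rules out resonance altogether. We also classify the worst-case squared residual of the last iterate as $\Theta(1)$, $\Theta(k^{-1/2})$ or $O(1/k)$ by a linear-algebraic test. For scalar decision variables the last rate improves to $\Theta(1/k^2)$. On nonresonant linear and convex quadratic programs the convergence is linear.

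## 1 Introduction

In economic dispatch and other resource allocation problems, agents minimize the sum of their costs subject to local limits and a shared balance equation. A distributed algorithm must do so through communication between neighbors. Since the iterates are often used as operating points, convergence of the last iterate matters more than convergence of an average.

One line of research treats the dual as a consensus problem. Refs. [2] and [3] obtained nonergodic rates in this way. Ref. [4] proposed an augmented Lagrangian tracking method that solves a local problem at every iteration, and Ref. [5] studied its linear convergence. Qiu and Lin [1] proposed a particularly simple method, the Distributed Gradient-based Algorithm (DGA), in which each agent takes one projected gradient step and exchanges one dual vector. They state an $o(1/k)$ rate for all smooth convex costs, and a linear rate for strongly convex costs without local constraints.

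Another line of research concerns the Arrow–Hurwicz method [6], of which DGA is an instance. With constant steps, that method converges under strong convexity but can cycle without it [7, 8]. The usual remedy is extrapolation [9]. Ref. [10] allows any small positive extrapolation parameter, with a step-size range that vanishes with the parameter. Without extrapolation, $O(1/k)$ rates for averaged iterates are known for unconstrained bilinear games [11] and matrix games [12, 13], where the last iterate need not converge.

DGA inherits this difficulty: the general convex claim of Ref. [1] is false (Example 1). We show that its conclusion of convergence nevertheless holds for almost all local step sizes. The consensus term damps disagreement, so an oscillation survives only if every agent sustains it at the same frequency. The effect resembles amplitude death in coupled oscillators [15].

The main contributions are as follows.

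1. We give a necessary and sufficient condition for the convergence of DGA with smooth convex costs and arbitrary closed convex local sets. It fails on at most $m$ rays of step-size vectors, and it holds whenever one agent has a strictly convex cost.
2. We determine exactly which constraint matrices and step sizes give a worst-case $O(1/k)$ squared residual at the last iterate. In all other cases the order is exactly $k^{-1/2}$ or $1$. When the $O(1/k)$ bound holds and the variables are scalar, as in economic dispatch, the exact order is $1/k^2$.
3. We prove linear convergence for nonresonant piecewise linear-quadratic problems, with local constraints and without strong convexity.

The main tool is Lemma 3, which shows that the residual can never grow by more than an absolute factor. Its proof constructs an infinite-memory multiplier of the Zames–Falb type [16, 17] and uses the homotopy argument of Ref. [18]. Our energy function adapts the one in Ref. [11]. The reduction of limit trajectories to a linear system has a continuous-time precedent in Ref. [14].

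Section 2 formulates the problem, and Section 3 presents the algorithm and defines resonance. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell^2$ norm of a sequence. Both inner products are written $\langle\cdot,\cdot\rangle$. We set $\Delta a^k=a^k-a^{k-1}$. Sums without limits run over all indices at which the terms are defined. The projection onto $X$ is $\mathcal P_X$, the normal cone is $N_X$, and $A^\dagger$ is the pseudoinverse. Constants in $\lesssim$, $\asymp$, $O$ and $\Theta$ may depend on the graph, the constraint matrices and the algorithm parameters. They do not depend on the costs, local sets, demands or initial state.

## 2 Problem Formulation

### 2.1 Optimization Problem

Consider
$$
\min_{x\in X} f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^nA_ix_i=\sum_{i=1}^nd_i, \tag{1}
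$$
where $X=X_1\times\dots\times X_n$, $X_i\subseteq\mathbb R^{p_i}$, and the matrices $A_i\in\mathbb R^{m\times p_i}$ are not all zero.

**Assumption 1.** Each $X_i$ is nonempty, closed and convex. Each $f_i$ is convex on $\mathbb R^{p_i}$ and has an $l_i$-Lipschitz gradient.

**Assumption 2.** There is a KKT pair $(x^*,\delta^*)$. That is, $x^*$ is feasible and $-A_i^{\rm T}\delta^*\in\nabla f_i(x_i^*)+N_{X_i}(x_i^*)$ for all $i$.

Assumption 2 follows from the solvability and Slater conditions of Ref. [1].

### 2.2 Communication Model

The $n\ge2$ agents communicate over a connected, undirected, weighted graph with Laplacian $\mathcal L$. Let $W=\mathcal L\otimes I_m$, $A=\operatorname{diag}(A_1,\dots,A_n)$ and $d=(d_1,\dots,d_n)$.

## 3 Algorithm Development

We study DGA with a local step size $\alpha_i$ at each agent. Starting from any state $h^0=(x^0,y^0,\lambda^0)$ with $\sum_i\lambda_i^0=0$, it iterates
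$$
\begin{aligned}
x_i^{k+1}&=\mathcal P_{X_i}\big(x_i^k-\alpha_i(\nabla f_i(x_i^k)+A_i^{\rm T}y_i^k)\big),\\
y^{k+1}&=y^k+\eta^{-1}(Ax^{k+1}-d+\lambda^k-\rho Wy^k),\\
\lambda^{k+1}&=\lambda^k-\rho Wy^{k+1}.
\end{aligned}\tag{2}
$$
Ref. [1] takes all $\alpha_i$ equal. The set $H^*$ of fixed points consists of the states $(x^*,1_n\otimes\delta^*,d-Ax^*)$ given by KKT pairs. Throughout the analysis, Assumptions 1 and 2 hold and the positive parameters satisfy
$$
\alpha_il_i\le1,\qquad \rho\lambda_{\max}(W)\le\eta,\qquad 25\,\alpha_i\|A_i\|^2\le\eta. \tag{3}
$$

**Example 1.** Let $m=p_i=1$, $A_i=1$, $d_i=0$, $f_i=0$, $X_i=[-1,1]$ and $\alpha_i=\alpha<4\eta$. Start with $\lambda^0=0$ and the same small nonzero pair $(x_i^0,y_i^0)=(a_0,b_0)$ at every agent. Then
$$
a_{k+1}=a_k-\alpha b_k,\qquad b_{k+1}=b_k+a_{k+1}/\eta .
$$
This map has determinant $1$ and trace in $(-2,2)$, so it is similar to a rotation. The constraint violation $na_k$ does not tend to zero, contrary to [1, Theorem 3]. The error is in [1, Eq. (21)], which applies a polarization identity to a nonsymmetric matrix.

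The following definition describes this obstruction in general.

**Definition 1.** A *resonance* consists of a KKT pair $(x^*,\delta^*)$, a nonzero $e\in\mathbb R^m$, vectors $\xi_i\in\mathbb R^{p_i}$ and a number $\gamma>0$ such that, for all $i$ and all $a,b\in[-1,1]$,
$$
A_i\xi_i=\gamma e,\qquad
-A_i^{\rm T}\delta^*+b\Big(\frac{\xi_i}{\alpha_i}-A_i^{\rm T}e\Big)\in(\nabla f_i+N_{X_i})(x_i^*+a\xi_i). \tag{4}
$$

The definition does not involve the graph, $\eta$ or $\rho$.

All proofs use normalized variables. Replace $x_i,y,\lambda,A_i,d$ by $x_i/\sqrt{\alpha_i}$, $\sqrt\eta\,y$, $\lambda/\sqrt\eta$, $\sqrt{\alpha_i/\eta}\,A_i$, $d/\sqrt\eta$. Replace $f_i,X_i$ by $f_i(\sqrt{\alpha_i}\,\cdot)$, $X_i/\sqrt{\alpha_i}$. This makes the steps $\alpha_i$ and $1/\eta$ equal to one and preserves resonance. With $C=(\rho W/\eta)^{1/2}$, condition (3) gives
$$
\nabla f\text{ is 1-Lipschitz},\qquad\|C\|\le1,\qquad\|A\|\le1/5 .
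$$

Define $v\in\operatorname{range}C$ by $Cv=\lambda+C^2y$, and let $z=(x,v,y)$. The map $h\mapsto z$ is a linear isomorphism, and we write $Z^*$ for the image of $H^*$. Put
$$
(Lz)^k=\big(\Delta x^k+A^{\rm T}y^{k-1},\ \ \Delta v^k+Cy^{k-1},\ \ \Delta y^k-Ax^k-Cv^k+C^2y^{k-1}\big).
$$
For $k\ge1$, iteration (2) becomes
$$
(Lz)^k+(\omega^k,0,d)=0,\qquad \omega^k=u^{k-1}+\nu^k,\quad u^k=\nabla f(x^k),\quad\nu^k\in N_X(x^k). \tag{5}
$$
In particular, the constraint violation, the disagreement $|Cy^k|$ and the stationarity error $|u^k+A^{\rm T}y^k+\nu^k|$ are all $O(|\Delta z^k|)$.

## 4 Convergence Analysis

### 4.1 Basic Estimates

Let $E(z)=|z|^2-\langle y,Ax+Cv\rangle-\frac12|Cy|^2$. Young's inequality gives $|z|^2/10\le E(z)\le2|z|^2$. By expansion, every sequence satisfies
$$
\langle(Lz)^k,z^k+z^{k-1}\rangle=E(z^k)-E(z^{k-1})+\tfrac12|C(y^k+y^{k-1})|^2. \tag{6}
$$

For $k,l\ge1$, define the Bregman gaps
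$$
B^f_{k,l}=f(x^l)-f(x^k)-\langle u^k,x^l-x^k\rangle,\qquad B^X_{k,l}=\langle\nu^k,x^k-x^l\rangle .
$$
Each is a sum of nonnegative contributions of the agents. We have
$$
\langle\nu^k-\nu^{k'},x^l-x^{l'}\rangle=B^X_{k,l'}+B^X_{k',l}-B^X_{k,l}-B^X_{k',l'}, \tag{7}
$$
and likewise for $u$ and $B^f$. Identity (7) holds agent by agent, and any index may be replaced by $*$, denoting a fixed point. Put $\beta_j^X=\sum_kB^X_{k,k+j}$ and $\beta_j^f=\sum_kB^f_{k,k+j}$.

The usual monotonicity argument cannot absorb the coupling term at low frequencies. We construct a filter that cancels it there and remains compatible with convexity.

**Lemma 1.** *There is a smooth function $M(\theta)=\sum_{j\in\mathbb Z}\mu_je^{\mathrm ij\theta}$ with real coefficients such that:*

1. *$\kappa_j:=\mu_{j-1}-2\mu_j+\mu_{j+1}>0$ for $j\ne0$, and $\kappa_{\pm1}\ge1$;*
2. *$\operatorname{Re}M\ge1$;*
3. *on $[0,\pi]$, with $s=\sin(\theta/2)$ and $S=\operatorname{Im}(e^{\mathrm i\theta/2}M)$, we have $0\le S\le1.42\,s$, and $S=0$ whenever $s\le1/5$.*

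**Proof.** Let $a=0.215$. Take the odd function equal to $\max\{0,\min\{\varphi,2a-\varphi\}\}$ for $\varphi\ge0$, and convolve it with a smooth even probability density supported in $[-0.005,0.005]$. The result $\tau$ is 1-Lipschitz, equals $\varphi$ on $[0,0.21]$, and satisfies $0\le\tau(\varphi)\le\varphi$ for $\varphi\ge0$.

Set $g=\sin\tau$ on $[-\pi/2,\pi/2]$ and extend it by $g(\varphi+\pi)=-g(\varphi)$. Then $g=\sum_{j\ge0}g_j\sin((2j+1)\varphi)$ is smooth, and
$$
\int_0^{\pi/2}g^2\le\frac{2a^3}{3},\qquad\int_0^{\pi/2}g'^2\le2a .
$$
As in Carlson's inequality, combine Cauchy–Schwarz, Parseval and the bound $\sum_{j\ge0}((2j+1)^2+c^2)^{-1}\le\pi/(4c)$. With $c=\sqrt3/a$, this gives
$$
\Big(\sum_j|g_j|\Big)^2\le\frac{2ca^3}{3}+\frac{2a}{c}=\frac{4a^2}{\sqrt3}<\frac19 .
$$
The sum of absolute Fourier coefficients is submultiplicative. Hence $G=g^3+g/18=\sum_{j\ge0}G_j\sin((2j+1)\varphi)$ satisfies $\sum_j|G_j|<1/27+1/54=1/18$.

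For $j\ge0$ put $w_j=\max\{G_j,0\}+c'2^{-j}$ and $w_{-1-j}=\max\{-G_j,0\}+c'2^{-j}$, where $c'>0$ is chosen so that $\sum_{j\in\mathbb Z}w_j=1/18$. These weights are positive and rapidly decreasing, and
$$
\sum_{j\in\mathbb Z}w_j\sin((2j+1)\varphi)=G(\varphi).
$$
Differentiating at zero gives $\sum_jjw_j=0$. Therefore
$$
M(\theta)=1+\frac{\sum_jw_j(1-e^{\mathrm ij\theta})}{\sin^2(\theta/2)}
$$
extends to a smooth periodic function, and $\operatorname{Re}M\ge1$. Multiplying by $-4\sin^2(\theta/2)$ shows that $\kappa_j=4w_j+\mathbf 1_{|j|=1}$ for $j\ne0$.

With $\varphi=\theta/2$,
$$
S=\frac{s^3-g^3+(s-g)/18}{s^2}.
$$
This is nonnegative and vanishes for $\varphi\le0.21$, which covers $s\le1/5$. For $\varphi\ge0.21$ we have $\tau\ge\max\{0,0.42-\varphi\}$, so $s+g\ge\sin0.42>2/5$. Thus
$$
\frac Ss\le1+\frac{2s-2/5}{18s^3}\le1+\frac{100}{243}<1.42,
$$
since the middle expression is largest at $s=0.3$. ∎

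For sequences on $\mathbb Z$, write $(Mz)^k=\sum_j\mu_jz^{k+j}$ and $(M^*z)^k=\sum_j\mu_jz^{k-j}$.

**Lemma 2.** *All square-summable sequences $z=(x,v,y)$ and $u$ on $\mathbb Z$ satisfy*
$$
\langle Lz,Mz\rangle+\sum_k\langle u^{k-1},(Mx)^k\rangle-\langle u,M^*x\rangle\ \ge\ \tfrac16\|Cy\|^2-0.95\|u\|^2 .
$$

**Proof.** Apply Parseval's identity with $\hat z=\sum_kz^ke^{-\mathrm ik\theta}$. By symmetry it suffices to consider $\theta\in(0,\pi]$. We have
$$
\operatorname{Re}\big(\overline M(1-e^{-\mathrm i\theta})\big)=2sS,\qquad|\overline Me^{-\mathrm i\theta}-M|=2S .
$$
The first identity gives the diagonal terms, and every cross term carries the factor in the second. The real part of the integrand on the left is therefore at least
$$
2sS(|\hat x|^2+|\hat v|^2+|\hat y|^2)+(1-2sS)|C\hat y|^2-2S\big(\tfrac15|\hat x||\hat y|+|\hat v||C\hat y|+|\hat u||\hat x|\big).
$$
Young's inequality and $S\le1.42s$ give
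$$
\begin{aligned}
2S|\hat u||\hat x|&\le0.95|\hat u|^2+\tfrac32sS|\hat x|^2,\\
2S|\hat v||C\hat y|&\le2sS|\hat v|^2+0.71|C\hat y|^2,\\
\tfrac25S|\hat x||\hat y|&\le\tfrac12sS|\hat x|^2+\tfrac{2S}{25s}|\hat y|^2 .
\end{aligned}
$$
Since $\|C\|\le1$, and $s>1/5$ wherever $S>0$,
$$
\tfrac{2S}{25s}|\hat y|^2\le2sS(|\hat y|^2-|C\hat y|^2)+0.12|C\hat y|^2 .
$$
What remains is at least $0.17|C\hat y|^2-0.95|\hat u|^2$. ∎

The next two lemmas replace the monotonicity claims in [1, Lemmas 1 and 2].

**Lemma 3.** *Every trajectory satisfies, with an absolute constant,*
$$
\sup_k|\Delta z^k|^2+\|C\Delta y\|^2+\sum_{j\ne0}\kappa_j(\beta^X_j+\beta^f_{-j})\lesssim|\Delta z^1|^2. \tag{8}
$$
*Consequently, there are absolute constants $c_j$ such that, for all $i$ and $j$,*
$$
|\Delta z^l|\lesssim|\Delta z^k|\quad(l\ge k),\qquad\sum_k|\langle\Delta\omega_i^k,\Delta x_i^{k+j}\rangle|\le c_j|\Delta z^1|^2. \tag{9}
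$$

**Proof.** *Step 1: a damped system.* Let $\sigma=|\Delta z^1|$. Freeze the past by redefining $(z^k,u^k,\nu^k)=(z^1,u^1,\nu^1)$ for all $k\le1$. At these indices the left side of (5) is a constant vector $r$. Comparison with the original equation at $k=1$ gives $|r|\lesssim\sigma$.

For $\varepsilon\ge0$ and an input $a$ with $a^k=r$ for $k\le1$, consider
$$
(Lz)^k+(\omega^k,0,d)+\varepsilon(z^k-z^1)=a^k, \tag{10}
$$
with this past and with $\omega$ as in (5). For each $k\ge2$, the equation determines $x^k$ as a projection and then determines $\nu^k,v^k,y^k$. The solution is unique, causal and continuous in $\varepsilon$ at each index. Its increments satisfy
$$
L\Delta z+(\Delta\omega,0,0)+\varepsilon\Delta z=\Delta a. \tag{11}
$$
In this proof the sums $\beta_j$ run over all $k\in\mathbb Z$, which can only increase them.

*Step 2: a conditional estimate.* Suppose $\Delta a,\Delta z\in\ell^2$. Then $\Delta u,\Delta\nu\in\ell^2$, and (7) gives
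$$
\beta^X_{j-1}+\beta^X_{j+1}=2\beta^X_j+\sum_k\langle\Delta\nu^k,\Delta x^{k+j}\rangle .
$$
The last sum is bounded uniformly in $j$, and $\beta_0^X=0$. By induction, all $\beta_j^X$ are finite and grow at most quadratically. The same holds for $\beta_j^f$. Summation by parts in $j$ yields
$$
\langle\Delta\nu,M\Delta x\rangle=\sum_{j\ne0}\kappa_j\beta_j^X,\qquad\langle\Delta u,M^*\Delta x\rangle=\sum_{j\ne0}\kappa_j\beta^f_{-j}.
$$
The second sum is at least $\beta_1^f+\beta_{-1}^f=\langle\Delta u,\Delta x\rangle\ge\|\Delta u\|^2$, by cocoercivity. Pairing (11) with $M\Delta z$ and using Lemma 2, we obtain
$$
\varepsilon\|\Delta z\|^2+\tfrac16\|C\Delta y\|^2+\sum_{j\ne0}\kappa_j\big(\beta_j^X+\tfrac1{20}\beta^f_{-j}\big)\le\langle\Delta a,M\Delta z\rangle. \tag{12}
$$

*Step 3: homotopy.* Call $\varepsilon>0$ good if $\Delta a\in\ell^2$ always implies $\Delta z\in\ell^2$. Since $\langle\Delta\nu^k,\Delta x^k\rangle\ge0$, equation (11) gives $(1+\varepsilon)|\Delta z^k|\lesssim|\Delta z^{k-1}|+|\Delta a^k|$. Hence all large $\varepsilon$ are good.

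Let $\bar\mu=\sum_j|\mu_j|$. For good $\varepsilon$, (12) gives $\|\Delta z\|\le(\bar\mu/\varepsilon)\|\Delta a\|$. Take $\varepsilon'$ with $0\le\varepsilon-\varepsilon'\le\varepsilon/(2\bar\mu)$. A solution for $(\varepsilon',a)$ also solves (10) for $\varepsilon$ with input $a+(\varepsilon-\varepsilon')(z-z^1)$. Hold this input constant after time $K$. Causality gives
$$
\|\Delta z\|_K\le(\bar\mu/\varepsilon)\|\Delta a\|+\tfrac12\|\Delta z\|_K,
$$
where $\|\cdot\|_K$ is the $\ell^2$ norm over indices at most $K$. So $\varepsilon'$ is good. By iteration, every $\varepsilon>0$ is good.

*Step 4: the uniform bound.* Take $\varepsilon>0$ and $a^k=0$ for $k\ge2$. Then $Q=\sup_k|\Delta z^k|$ is finite, and the right side of (12) is at most $\bar\mu|r|Q$. By (7),
$$
-\langle\Delta\omega^k,\Delta x^k+\Delta x^{k-1}\rangle\le B^X_{k,k-1}+B^X_{k-1,k-2}+B^f_{k-1,k}+B^f_{k-2,k-1}.
$$
Apply (6) to $\Delta z$, substitute (11), and sum over $2\le k\le K$. The increments of the frozen past vanish, so $\sum_{k\le K}\langle\Delta z^k,\Delta z^k+\Delta z^{k-1}\rangle\ge0$ and the damping term can be dropped. Taking the supremum over $K$ gives
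$$
Q^2/10\le|r|Q+2\beta^X_{-1}+2\beta^f_1\lesssim|r|Q .
$$
Hence $Q\lesssim\sigma$, uniformly in $\varepsilon$. As $\varepsilon\to0$ we recover the original iterates for $k\ge1$. Fatou's lemma and (12) give (8).

Restarting the trajectory gives the first part of (9). The second follows from (7) and the positivity of every $\kappa_j$, $j\ne0$. The finitely many initial terms not covered by (7) are $O(\sigma^2)$. ∎

**Lemma 4.** *For every $z^*\in Z^*$, with an absolute constant,*
$$
\sup_k|z^k-z^*|^2+\|Cy\|^2\lesssim|z^0-z^*|^2 .
$$

**Proof.** The iteration map is Lipschitz, so $|z^1-z^*|+|\Delta z^1|\lesssim|z^0-z^*|$. For $k\ge2$, identity (7) gives
$$
-\langle\omega^k-\omega^*,x^k+x^{k-1}-2x^*\rangle\le B^X_{k,k-1}+B^f_{k-1,k}.
$$
Apply (6) to $z-z^*$, sum over $k$, and use (8) and $Cy^*=0$. This bounds $\sup_k|z^k-z^*|^2$ and $\sum_k|C(y^k+y^{k-1})|^2$. Since (8) also bounds $\|C\Delta y\|^2$, the claim follows. ∎

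### 4.2 Exact Convergence Criterion

Let $F_i$ be the set of points that minimize $f_i+\langle\delta^*,A_i\,\cdot\rangle$ over $X_i$ for every optimal multiplier $\delta^*$. KKT pairs are saddle points and therefore form a product set, so $F_i$ contains the $i$th component of every solution. Let $\Pi_i$ be the orthogonal projector onto $\operatorname{span}(F_i-F_i)$. It depends only on problem (1).

**Theorem 1.** *Let Assumptions 1 and 2 and condition (3) hold.*

1. *DGA converges to a point of $H^*$ from every initial state if and only if there is no resonance.*
2. *Every resonance satisfies*
$$
\alpha_iA_i\Pi_iA_i^{\rm T}e=\gamma e\qquad\text{for all }i. \tag{13}
$$
*Hence the vectors $(\alpha_1,\dots,\alpha_n)$ that admit a resonance lie on at most $m$ rays from the origin. There are none if some $f_i$ is strictly convex or some $X_i$ is a singleton.*

**Proof.** *Part 2.* Taking $b=0$ in (4) shows that $f_i$ is affine on the segment $x_i^*+[-1,1]\xi_i\subseteq X_i$. For any optimal multiplier, the local Lagrangian is thus affine on this segment and minimal at its midpoint. So the segment lies in $F_i$, and $\Pi_i\xi_i=\xi_i$.

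Now take $a=0$ and $b=\pm1$. The subgradient inequality at any $x_i\in F_i$ gives $\langle\xi_i/\alpha_i-A_i^{\rm T}e,x_i-x_i^*\rangle=0$. Hence $\xi_i=\alpha_i\Pi_iA_i^{\rm T}e$, which proves (13).

By (13), $e$ is a common eigenvector of the symmetric matrices $A_i\Pi_iA_i^{\rm T}$, and its tuple of eigenvalues determines the ray. Common eigenvectors with different tuples are orthogonal, so there are at most $m$ rays. In the two special cases, $\Pi_i=0$ and (13) is impossible.

*A resonance prevents convergence.* In normalized variables, (13) gives $0<\gamma\le1/25$. The map $a_{k+1}=a_k-b_k$, $b_{k+1}=b_k+\gamma a_{k+1}$ is similar to a rotation, so it has a nonconvergent orbit in $[-1,1]^2$. A convex function with Lipschitz gradient has constant gradient on any segment where it is affine. Therefore (4) shows that
$$
x_i^k=x_i^*+a_k\xi_i,\qquad y_i^k=\delta^*+b_ke,\qquad\lambda^k=d-Ax^*
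$$
is a trajectory.

*Nonconvergence produces a resonance.* Take a nonconvergent trajectory. It is bounded by Lemma 4, so a subsequence of its time shifts converges pointwise to a bounded trajectory indexed by $\mathbb Z$. This limit is not constant. Otherwise a fixed point would be a cluster point, and Lemma 4 would force convergence to it. We now work with the limit trajectory.

By the summability in Lemmas 3 and 4, $Cy^k=0$ and $B^f_{k,l}=B^X_{k,l}=0$ for all $k,l$. Thus $v^k$ is constant, and all $y_i^k$ equal one vector $\delta^k$. Since $B^f_{k,l}\ge|u^k-u^l|^2/2$, the gradient $u^k=u$ is constant. Also $\nu_i^k\in N_{X_i}(x_i^l)$ for all $k,l$. Let $\hat X_i$ and $\hat N_i$ be the closed convex hulls of $\{x_i^k\}$ and $\{\nu_i^k\}$. By convexity,
$$
\nabla f_i(x_i)=u_i\quad\text{and}\quad\hat N_i\subseteq N_{X_i}(x_i)\qquad\text{for all }x_i\in\hat X_i. \tag{14}
$$

Let $P_i$ project orthogonally onto $\operatorname{span}\{\Delta x_i^k\}$, and put $e^k=\Delta\delta^k$. By (7), $P_i\Delta\nu_i^k=0$. Taking differences in (5) gives
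$$
\Delta^2x_i^{k+1}=-P_iA_i^{\rm T}e^k,\qquad\Delta\nu_i^{k+1}=(P_i-I)A_i^{\rm T}e^k,\qquad\Delta e^k=A_i\Delta x_i^k. \tag{15}
$$
Consequently $e^{k+1}-2e^k+e^{k-1}=-A_iP_iA_i^{\rm T}e^k$ for every $i$. The matrices $A_iP_iA_i^{\rm T}$ therefore agree on $U=\operatorname{span}\{e^k\}$ and leave it invariant.

We have $U\ne\{0\}$, since otherwise (15) and boundedness make the trajectory constant. The component of $e^k$ along a null eigenvector in $U$ would be affine in $k$ with bounded partial sums, hence zero. So all eigenvalues on $U$ lie in $(0,1/25]$, and $e^k$ is a finite sum of sinusoids with frequencies in $(0,\pi)$. By (15) and boundedness, each of $x^k,\delta^k,\nu^k$ is a constant plus such a sum. Call the constants $x^*,\delta^*,\nu^*$.

Averaging (5) and using (14) shows that $(x^*,\delta^*)$ is a KKT pair, with $-A_i^{\rm T}\delta^*=u_i+\nu_i^*$. A nonnegative finite sum of sinusoids with mean zero has mean square zero, and so vanishes identically. Applying this to supporting linear functionals shows that $x_i^*$ and $\nu_i^*$ lie in the relative interiors of $\hat X_i$ and $\hat N_i$.

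Choose an eigenvector $e\in U$ with eigenvalue $\gamma$, and set $\xi_i=P_iA_i^{\rm T}e$. Then $A_i\xi_i=\gamma e$. By (15), $\xi_i$ is parallel to the affine hull of $\hat X_i$, and $\xi_i-A_i^{\rm T}e$ is parallel to that of $\hat N_i$. After scaling $e$ down, (14) gives (4). ∎

### 4.3 Sublinear Convergence Rate

Rates that are uniform over costs and local sets require a uniform version of nonresonance.

**Definition 2.** The network is *detuned* if there are no orthogonal projectors $P_i$, unit vector $e$ and $\gamma>0$ such that $\alpha_iA_iP_iA_i^{\rm T}e=\gamma e$ for all $i$.

A suitable $P_i$ exists exactly when some $\xi_i$ satisfies $A_i\xi_i=\gamma e$ and $|\xi_i|^2=\alpha_i\gamma$. Indeed, one takes $\xi_i=\alpha_iP_iA_i^{\rm T}e$, or conversely lets $P_i$ project onto $\xi_i$. So the network fails to be detuned exactly when some unit $e\in\bigcap_i\operatorname{range}A_i$ and some $\gamma>0$ satisfy
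$$
\gamma|A_i^\dagger e|^2\le\alpha_i\ \text{ for all }i,\qquad\text{with equality whenever }A_i\text{ is injective}. \tag{16}
$$

**Lemma 5.** *Let the network be detuned. Suppose that one-sided sequences $z,\omega$ satisfy $Lz+(\omega,0,0)=0$ and, for all $i$ and each fixed $j$,*
$$
\sup_k|z^k|^2+\|Cy\|^2\lesssim D^2,\qquad\sum_k|\langle\Delta\omega_i^k,\Delta x_i^{k+j}\rangle|\lesssim D^2,\qquad\sup_K\Big|\sum_{k\le K}\langle\omega_i^k,\Delta x_i^k\rangle\Big|\lesssim D^2 .
$$
*Then $\|\Delta^2z\|\lesssim D$. If every $A_i$ is injective or zero, then $\|\Delta z\|\lesssim D$.*

**Proof.** Write $a\approx a'$ for $\|a-a'\|\lesssim D$. All boundary terms in the summations by parts below are $O(D^2)$. Let $b^k=\frac1n\sum_i\Delta^2y_i^k$. The equations give
$$
\Delta v^k=-Cy^{k-1},\qquad A\Delta x^k=\Delta^2y^k+C^2y^{k-1}+C^2\Delta y^{k-1}. \tag{17}
$$
Since the graph is connected,
$$
\Delta v\approx0,\qquad A_i\Delta x_i\approx\Delta^2y_i\approx b. \tag{18}
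$$
Pair the identity $\Delta^3x_i^{k+1}+A_i^{\rm T}\Delta^2y_i^k+\Delta^2\omega_i^{k+1}=0$ with $\Delta x_i^k$ and sum by parts. This gives $\|\Delta^2x_i\|_K^2=\sum_{k\le K}\langle\Delta^2y_i^k,A_i\Delta x_i^k\rangle+O(D^2)$. By (18),
$$
\|\Delta^2x_i\|_K^2+D^2\asymp\|b\|_K^2+D^2\qquad\text{for every }i. \tag{19}
$$
The first claim thus reduces to $\|b\|\lesssim D$. If $\bigcap_i\operatorname{range}A_i=\{0\}$, this follows from (18), because $|b^k|\lesssim\sum_i\operatorname{dist}(b^k,\operatorname{range}A_i)$. Otherwise (16) shows that some $A_i$ is injective. Then (18) and (19) give
$$
\|b\|_K^2\lesssim\|\Delta b\|_K^2+D^2. \tag{20}
$$

Consider, on the window $|k|\le m+1$, the equations
$$
\Delta\xi_i^k+A_i^{\rm T}b^{k-1}+\chi_i^k=0,\qquad\Delta b^k=A_i\xi_i^k,\qquad\langle\chi_i^k,\xi_i^l\rangle=0, \tag{21}
$$
imposed whenever all indices lie in the window. We claim that they force $\Delta b^0=0$.

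Let $P_i$ project onto the span of the $\xi_i^k$, and put $G_i=A_iP_iA_i^{\rm T}$. Then $G_ib^k=2b^k-b^{k-1}-b^{k+1}$ for $|k|\le m$. By induction, $G_i^jb^k$ is independent of $i$ for $k\in\{-1,0\}$ and $j\le m$. By the Cayley–Hamilton theorem, the $G_i$ agree on an invariant subspace containing $b^{-1}$ and $b^0$. Since the network is detuned, they vanish there. Hence $P_iA_i^{\rm T}\Delta b^0=0$, and $|\Delta b^0|^2=\langle\Delta b^0,A_i\xi_i^0\rangle=0$.

Let $\mathcal D$ be the sum of the squared errors in the linear equations of (21) and the absolute errors in its orthogonality equations. It is continuous and homogeneous of degree two. By compactness of the unit sphere, for each $\varepsilon>0$ there is $c_\varepsilon$ such that every window satisfies
$$
|\Delta b^0|^2\le\varepsilon\sum_{|k|\le m+1}|(\xi^k,b^k,\chi^k)|^2+c_\varepsilon\mathcal D .
$$
Apply this to all windows of our sequences up to time $K$, with $\xi=\Delta^2x$ and $\chi=\Delta^2\omega$. By (18) and the hypotheses, the values of $\mathcal D$ sum to $O(D^2)$. By (19) and the $x$-equation, $\|\xi\|_K+\|\chi\|_K\lesssim\|b\|_K+D$. Thus
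$$
\|\Delta b\|_K^2\lesssim\varepsilon\|b\|_K^2+(1+c_\varepsilon)D^2 .
$$
For small $\varepsilon$, this and (20) give $\|b\|\lesssim D$.

For the second claim, pair the $x$-equation with $\Delta x_i^k$ to get
$$
\|\Delta x_i\|_K^2=-\sum_{k\le K}\langle y_i^{k-1},A_i\Delta x_i^k\rangle+O(D^2). \tag{22}
$$
So $\|\Delta x_i\|\lesssim D$ if $A_i=0$. If $A_i$ is injective, the same bound follows from (18). Finally, sum (22) over $i$, substitute (17), and sum by parts. This gives $\|\Delta x\|_K^2=\|\Delta y\|_K^2+O(D^2)$. ∎

Fix the graph, the matrices $A_i$, the constants $l_i$ and parameters satisfying (3). Define the worst-case squared residual
$$
r_k=\sup\frac{|h^{k+1}-h^k|^2}{\operatorname{dist}(h^0,H^*)^2},
$$
where the supremum is over all $f_i,X_i,d_i$ satisfying Assumptions 1 and 2 and all initial states $h^0\notin H^*$.

**Theorem 2.** *If the network is not detuned, then $r_k=\Theta(1)$. If it is detuned, the following hold.*

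1. *If some $A_i$ is neither injective nor zero, then $r_k=\Theta(k^{-1/2})$.*
2. *If every $A_i$ is injective or zero, then $r_k=O(1/k)$, and every trajectory satisfies $|h^{k+1}-h^k|^2=o(1/k)$. If all $A_i=I_m$ with $m\ge2$, then $r_k=\Theta(1/k)$.*
3. *If every $p_i=1$, then $r_k=\Theta(1/k^2)$.*

**Proof.** *General upper bounds.* Lemma 4 gives $r_k=O(1)$. Now let the network be detuned, let $z^*$ be the fixed point nearest to $z^0$, and put $D=|z^0-z^*|$.

Lemma 5 applies to $(z-z^*,\omega-\omega^*)$. Its first two hypotheses follow from Lemmas 3 and 4. For the third, (7) gives, agent by agent,
$$
\langle\omega^k-\omega^*,\Delta x^k\rangle=B^X_{k,k-1}-B^f_{k-1,k}+(B^X_{*,k}+B^f_{*,k})-(B^X_{*,k-1}+B^f_{*,k-1}).
$$
The first two terms are summable by (8). The others telescope, and
$$
0\le B^X_{*,k}+B^f_{*,k}\le\langle u^k+\nu^k-\omega^*,x^k-x^*\rangle\lesssim D^2 .
$$
Summation by parts now gives
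$$
\|\Delta z\|_K^2=-\sum_{k\le K}\langle z^k-z^*,\Delta^2z^{k+1}\rangle+O(D^2)\lesssim D^2\sqrt K .
$$
By (9),
$$
K|\Delta z^K|^2\lesssim\sum_{K/2\le k\le K}|\Delta z^k|^2 .
$$
This proves the upper bound in Part 1. In Part 2 we have $\|\Delta z\|\lesssim D$, so the right side is $O(D^2)$ and tends to zero.

*Upper bound in Part 3.* Let $\sigma=|\Delta z^1|>0$, $q=\Delta z/\sigma$ and $\chi=\Delta\omega/\sigma$. Write $\xi$ for the $x$-component of $q$. By Lemma 3, $|q^k|\le c$ for a constant $c$, and Lemma 5 applies to $(q,\chi)$ with $1$ in place of $D$. Each $A_i$ is a single column, so it is injective or zero. Since $\chi_i^k$ and $\xi_i^k$ are scalars, Lemma 5 and (9) give $\sum_k\varepsilon_k\lesssim1$, where
$$
\varepsilon_k=|\Delta q^k|^2+\sum_i|\chi_i^k|\,(|\xi_i^k|+|\xi_i^{k-1}|).
$$

Let $\mathcal K$ be the compact set of points $\bar q=(\bar\xi,\bar v,\bar y)$ with $1/2\le|\bar q|\le c$, $C\bar y=0$ and $A\bar\xi+C\bar v=0$. For each such point put $\bar\chi=-A^{\rm T}\bar y$. Choose $\varrho(\bar q)\in(0,1/4]$ to be at most half the modulus of every nonzero entry of $\bar\xi$ and $\bar\chi$. Cover $\mathcal K$ by finitely many open balls with centers $\bar q$ and radii $\varrho(\bar q)/10$.

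By compactness and the last two components of $Lq+(\chi,0,0)=0$, there is a constant $\varepsilon>0$ such that $q^k$ lies in one of these balls whenever $|q^k|\ge1/2$ and $\varepsilon_k\le\varepsilon$. We also require $\varepsilon\le\varrho^2/1800$ for each chosen center.

Let $J$ be an interval of indices, starting at $k_0$, on which $|q^k|\ge1/2$ and $\sum_{k\in J}\varepsilon_k\le\varepsilon$. Let $\bar q$ be the center of a ball containing $q^{k_0}$. We show by induction that $|q^k-\bar q|\le\varrho/2$ on $J$.

Suppose this holds before $k$. For $k_0<l\le k$ we then have $|q^l-\bar q|\le\varrho$ and, by the $x$-equation, $|\chi^l-\bar\chi|\le\sqrt\varepsilon+\varrho/10\le\varrho$. The choice of $\varrho$ gives $|\bar\xi_i|\le2\min\{|\xi_i^l|,|\xi_i^{l-1}|\}$ and $|\bar\chi_i|\le2|\chi_i^l|$. Therefore
$$
|\langle\chi^l-\bar\chi,\xi^l+\xi^{l-1}-2\bar\xi\rangle|\le9\varepsilon_l .
$$
Since $L(q-\bar q)=-(\chi-\bar\chi,0,0)$, summing (6) yields
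$$
|q^k-\bar q|^2\le20|q^{k_0}-\bar q|^2+90\varepsilon\le\varrho^2/4,
$$
which completes the induction.

During $J$, the state thus moves at least $\sigma|J|/4$ in the direction of $\bar q$. Lemma 4 gives $|J|\lesssim D/\sigma$. Because $\sum_k\varepsilon_k\lesssim1$, the time before $|q^k|$ first drops below $1/2$ splits into $O(1)$ such intervals and single indices. As $\sigma\lesssim D$, the residual drops below $\sigma/2$ within $O(D/\sigma)$ steps.

Restart this argument after each drop. We obtain times $t_j$ and residuals $\sigma_j$ with $\sigma_{j+1}<\sigma_j/2$ and $t_{j+1}\lesssim\sum_{l\le j}D/\sigma_l\lesssim D/\sigma_j$. For $t_j\le k<t_{j+1}$, (9) gives $|\Delta z^k|\lesssim\sigma_j\lesssim D/k$.

*Lower bound without detuning.* Take $f=0$, $d=0$ and $X_i=\operatorname{range}P_i$. This problem has a resonance. The rotating trajectory in the proof of Theorem 1 has a residual bounded away from zero.

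*Lower bound in Part 1.* When $f=0$, $d=0$ and the $X_i$ are subspaces, the iteration is linear. Taking the real and imaginary parts of an eigenvector shows that each eigenvalue $\zeta$ gives
$$
r_k\gtrsim|\zeta|^{2k}|\zeta-1|^2. \tag{23}
$$
Suppose $A_1$ is neither injective nor zero. For small $\epsilon>0$, choose a unit vector $b$ with $|A_1b|=\epsilon$. Let $X_1=\operatorname{span}b$, let all other sets be $\{0\}$, and put $a=(A_1b,0,\dots,0)$. Substituting
$$
y=[(\zeta-1)^2I+(2\zeta-1)C^2]^{-1}a,\qquad x_1=-\frac{a^{\rm T}y}{\zeta-1}\,b,\qquad v=-\frac{Cy}{\zeta-1}
$$
shows that $\zeta\ne1$ near $1$ is an eigenvalue if $1+\zeta a^{\rm T}y=0$. The component of $a$ in $\ker C$ has squared norm $\epsilon^2/n$. The equation therefore reads
$$
\frac{(\zeta-1)^2}{\zeta}=-\frac{\epsilon^2}{n(1+\epsilon^2\psi(\zeta))},
$$
where $\psi$ is analytic and uniformly bounded on a fixed neighborhood of $1$, and $\psi(1)\ge0$.

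Replacing $\psi(\zeta)$ by $\psi(1)$ gives a root $\zeta_0$ with $|\zeta_0|=1$ and $|\zeta_0-1|\asymp\epsilon$. On the circle $|\zeta-\zeta_0|=c\epsilon^4$, the replacement changes the right side by $O(\epsilon^5)$. The left side differs from its value at $\zeta_0$ by $|\zeta-\zeta_0||\zeta-\bar\zeta_0|/|\zeta|\asymp c\epsilon^5$. For large fixed $c$ and small $\epsilon$, Rouché's theorem gives an eigenvalue inside the circle. Taking $\epsilon=k^{-1/4}$ in (23) yields $r_k\gtrsim k^{-1/2}$.

*Lower bound in Part 2.* Keep $f=0$ and $d=0$. Let $X_1,X_2$ be lines through the origin at a small angle $\epsilon$, and let all other sets be $\{0\}$. The fixed space has dimension $m$ for $\epsilon=0$ and $m-2$ for $\epsilon>0$. By Lemma 4, these are also the algebraic multiplicities of the eigenvalue $1$. By continuity of the spectrum, for each large $k$ some angle gives an eigenvalue with $|\zeta-1|=k^{-1/2}$. For its eigenvector, (6) and $Cy=-(\zeta-1)v$ give $1-|\zeta|^2\le20|\zeta-1|^2$. Now (23) gives $r_k\gtrsim1/k$.

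*Lower bound in Part 3.* Suppose $A_1\ne0$. Take $f(x)=x_1$, $X_1=[-\epsilon,\epsilon]$, all other sets $\{0\}$, $d=0$ and $z^0=0$. The distance from $z^0$ to $Z^*$ is a positive constant independent of $\epsilon$. By (9), $|z^k|\lesssim k\epsilon$. For $\epsilon=c/k$ with small $c$, it follows that $x_1^{k+1}=-\epsilon$. The constraint violation is then of order $1/k$, so $r_k\gtrsim1/k^2$. ∎

### 4.4 Linear Convergence Rate

**Assumption 3.** Each $X_i$ is a polyhedron, and each $\nabla f_i$ is piecewise affine with finitely many polyhedral pieces.

This covers linear and convex quadratic programs.

**Theorem 3.** *Let Assumptions 1–3 and condition (3) hold, and suppose there is no resonance. Then for every trajectory there are $h^*\in H^*$, $c>0$ and $\vartheta\in(0,1)$ such that $|h^k-h^*|\le c\,\vartheta^k$ for all $k$.*

**Proof.** The iteration map $T$ is continuous and piecewise affine. Choose finitely many hyperplanes such that $T$ is affine on each closed cell of their arrangement. The set $Z^*$ is convex and a finite union of polyhedra, so it is a polyhedron. By Theorem 1, $z^k\to z^\infty\in Z^*$. Put $D_k=\operatorname{dist}(z^k,Z^*)$. Lemma 4 gives $|z^k-z^\infty|\lesssim D_k$, so it suffices to find $K$ with $D_{k+K}\le D_k/2$ for all $k$.

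Suppose there is no such $K$. For each $t$, choose $k_t$ with $D_{k_t+t}>\epsilon_t/2$, where $\epsilon_t=D_{k_t}>0$. Since $D_k\to0$, we have $k_t\to\infty$. Along a subsequence, the distance from $z^{k_t}$ to each hyperplane, divided by $\epsilon_t$, is either bounded or tends to infinity.

All hyperplanes of the first kind contain $z^\infty$. Hoffman's bound [19] states that the distance to the solution set of a consistent linear system is at most a constant times its constraint violation. It gives points $s_t\in Z^*$ on all these hyperplanes such that $q_t=(z^{k_t}-s_t)/\epsilon_t$ is bounded. Passing to a further subsequence, $q_t\to q$, and the $s_t$ lie on a fixed side of each remaining hyperplane. Hence one continuous, positively homogeneous map $T_0$ satisfies
$$
T(s_t+w)=s_t+T_0(w)\qquad\text{for }|w|\le R_t\epsilon_t,\qquad R_t\to\infty .
$$

By Lemma 4, orbits of $T$ that start close enough to $s_t$ stay in this ball, and by Theorem 1 they converge. By homogeneity, every orbit of $T_0$ converges. Let $\bar q=\lim_jT_0^jq$. Then $s_t+\epsilon_t\bar q\in Z^*$ for large $t$. For fixed $j$ and large $t$, Lemma 4 gives
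$$
D_{k_t+t}\lesssim|z^{k_t+j}-s_t-\epsilon_t\bar q|=\epsilon_t|T_0^jq_t-\bar q| .
$$
Choosing first $j$ and then $t$ large contradicts $D_{k_t+t}>\epsilon_t/2$. ∎

## 5 Illustrative Examples

The following are direct consequences of the theorems, under condition (3).

**Economic dispatch.** Let $m=p_i=1$ and $A_i=1$. The network is detuned as soon as two step sizes differ. The squared KKT errors of the last iterate are then $O(1/k^2)$ for all smooth convex costs and generation limits. In Example 1, changing a single step size turns a permanent oscillation into linear convergence.

A bus without a generator has $X_i=\{0\}$, and setting $A_i=0$ there does not change the iterates. One such bus therefore gives the $O(1/k^2)$ bound even with a common step size. The IEEE 118-bus model in Ref. [1] has 104 of them.

**Several resources.** If $A_i=I_m$ with $m\ge2$, two different step sizes give the $o(1/k)$ rate stated in Ref. [1], for arbitrary closed convex local sets. The worst-case exponent cannot be improved.

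**General coupling.** For any fixed problem, drawing one agent's step size from a continuous distribution gives convergence with probability one. On a linear program the convergence is linear. There is also a deterministic remedy. One agent can simulate an extra node with $A_i=0$, $d_i=0$ and $X_i=\{0\}$. The enlarged network is detuned, so the squared KKT errors are $O(k^{-1/2})$ on every convex problem.

## 6 Conclusions

Plain projected descent–ascent over a network fails to converge only when all agents can sustain the same oscillation. Almost every choice of local step sizes removes this obstruction, without extrapolation or strict convexity. The constraint matrices and step sizes decide whether a uniform last-iterate rate exists and whether it is $O(1/k)$. The constant $25$ in (3) has not been optimized. The constants in Theorems 2 and 3 come partly from compactness arguments, and their explicit dependence on the graph and on the mismatch between step sizes remains open.

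## References

[1] C. Qiu and Z. Lin. A distributed gradient-based algorithm for optimization problems with coupled equality constraints. arXiv:2511.19723, 2025.

[2] A. Nedić, A. Olshevsky, and W. Shi. Improved convergence rates for distributed resource allocation. *IEEE Conference on Decision and Control*, 2018.

[3] J. Xu, S. Zhu, Y. C. Soh, and L. Xie. A dual splitting approach for distributed resource allocation with regularization. *IEEE Transactions on Control of Network Systems*, 6, 2019.

[4] A. Falsone and M. Prandini. Augmented Lagrangian tracking for distributed optimization with equality and inequality coupling constraints. *Automatica*, 157, 2023.

[5] T. Yuan and X. Xiao. Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400, 2026.

[6] K. J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

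[7] B. He, Y. You, and X. Yuan. On the convergence of primal-dual hybrid gradient algorithm. *SIAM Journal on Imaging Sciences*, 7, 2014.

[8] B. He, S. Xu, and X. Yuan. On convergence of the Arrow–Hurwicz method for saddle point problems. *Journal of Mathematical Imaging and Vision*, 64, 2022.

[9] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40, 2011.

[10] M. Upadhyaya. The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423, 2026.

[11] J. P. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *Conference on Learning Theory*, 2020.

[12] T. Nan, S. Das Gupta, G. Iyengar, and C. Kroer. On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games. arXiv:2510.03855, 2025.

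[13] T. Nan, G. Iyengar, C. Kroer, and S. Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.

[14] T. Holding and I. Lestas. Stability and instability in saddle point dynamics, Parts I and II. *IEEE Transactions on Automatic Control*, 66, 2021.

[15] D. G. Aronson, G. B. Ermentrout, and N. Kopell. Amplitude response of coupled oscillators. *Physica D*, 41, 1990.

[16] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

[17] J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13, 1968.

[18] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42, 1997.

[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.
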